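\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Ds}{\mathcal{D}_{*}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mudata}{\mu_{\mathrm{data}}}
\newcommand{\murec}{\mu_{\mathrm{rec}}}
\newcommand{\mugen}{\mu_{\mathrm{gen}}}
\newcommand{\mulat}{\mu_{\mathrm{latent}}}
\newcommand{\muprior}{\mu_{\mathrm{prior}}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}

\newtheorem{theorem}{Theorem}[section]
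\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Causal and Adapted Wasserstein Bounds\\ for Time-Causal Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acciaio, Eckstein and Hou bounded the causal Wasserstein distance between the data and the output of a time-causal variational autoencoder (TC-VAE) in terms of the reconstruction error and a latent relative entropy. Their estimate is one-sided and requires bounded paths. We remove both restrictions. First, we prove a causal bound under second moments alone, with an optimal horizon-free constant and a weaker latent divergence. For bounded paths we determine the best horizon-free bound exactly. It is strictly smaller than the one given by the causal Pinsker inequality of Beiglb\"ock and Zona. Second, we show that the same quantities control the adapted Wasserstein distance, with no regularity assumption on the generator. The control is linear if and only if the conditional law of the future of the data is Lipschitz in the latest observation. For nondegenerate Markov data with Lipschitz constant $\Lambda$, the best factor is exactly $1+2\Lambda$. This gives two-sided guarantees for dynamic optimization problems solved on generated paths.

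\medskip
\noindent\emph{Keywords:} adapted Wasserstein distance, causal transport, variational autoencoder, transport-entropy inequality\\
MSC (2020): 49Q22, 60E15, 60G42, 68T07
\end{abstract}

\section{Introduction}

A generator of financial time series is useful if hedging, investment and stopping problems have nearly the same value on generated paths as on market paths. Closeness in the adapted Wasserstein distance $\AW_1$ ensures this. The smaller, asymmetric causal distance $\CW_1$ is easier to reach with a network, but it directly bounds the error in the value from one side only.

The TC-VAE of Acciaio, Eckstein and Hou \cite{AEH} targets $\CW_1$. A non-anticipative encoder sends the data law $\mudata$, on paths of length $T$, to a latent law $\mulat$. A non-anticipative decoder sends $\mulat$ to the reconstructed law $\murec$, and a prior $\muprior$ to the generated law $\mugen$. Write $\Lrec$ for the mean reconstruction error and $h=\DKL(\mulat|\muprior)$. The main estimate of that paper \cite[Theorem 2.5, Corollary 2.6]{AEH} says that, if $\murec$ and $\mugen$ live on the unit ball, then
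\begin{equation}\label{eq:AEH}
\CW_1(\mudata,\mugen)\le \Lrec+(2^T-1)\sqrt{2h}.
\end{equation}
The dependence on $T$ is now known to be unnecessary. Inserting the causal Pinsker inequality of Beiglb\"ock and Zona \cite[Theorem 1.1]{BZ} into the same proof gives
\begin{equation}\label{eq:BZ}
\CW_1(\mudata,\mugen)\le \Lrec+2\sqrt{2h}.
\end{equation}

We take \eqref{eq:BZ} as our benchmark. It needs bounded paths, its latent term reaches the diameter of the ball already at $h=1/2$, and it is still one-sided. We address these three points.
\begin{enumerate}[(i)]
\item \textbf{Unbounded paths} (Theorems \ref{thm:causal} and \ref{thm:sharp}). With $\mom_2$ the root second moment,
\[
\CW_1(\mudata,\mugen)\le \Lrec+\big(2\mom_2(\mudata)+\mom_2(\mugen)\big)\sqrt{\Ds(\mulat|\muprior)}.
\]
Here $\Ds$ is a bounded divergence, which is at most $2h$ and at most four times the squared Hellinger distance. The total constant $2+1$ is optimal. There is also a version for infinite variance.

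\item \textbf{The exact bound on the ball} (Theorems \ref{thm:causal} and \ref{thm:sharp}). In the setting of \eqref{eq:AEH}, the best bound valid for all horizons is $\Lrec+2\Phi(h)$, with $\Phi$ given in \eqref{eq:Phi}. For $0<h<\infty$ we have $\Phi(h)<\min\{\sqrt{2h},1\}$.

\item \textbf{The adapted distance} (Theorem \ref{thm:K} and Corollary \ref{cor:main}). Both bounds hold for $\AW_1(\mudata,\mugen)$ after multiplication by a factor $K(\mudata)$ that depends on the data alone. The best such factor satisfies
\[
1+2\Lambda\le K(\mudata)\le \sum_{k=0}^{T-1}(2\Lambda)^k ,
\]
where $\Lambda$ is the Lipschitz constant of the conditional law of the future in the latest observation. The lower bound is an equality for nondegenerate Markov data. For Markov data with $\theta$-Lipschitz transitions and $\theta<1$, we get $K\le(1+\theta)/(1-\theta)$ at every horizon. When $\Lambda=\infty$, a nonlinear bound still holds.
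\end{enumerate}
Nothing is assumed about the conditional laws of $\mugen$, which would be hard to check for a trained network. We do not determine the best causal bound at each fixed horizon, nor the exact value of $K$ for general non-Markov data.

\medskip
\noindent\textbf{Organization of the paper.} Related work and notation follow below. Section \ref{sec:causal} proves the causal bounds and their optimality. Section \ref{sec:adapted} passes to the adapted distance and to optimal values. Section \ref{sec:examples} evaluates $K$ in several models.

\paragraph{Related Literature.}
The factor $2^T-1$ in \eqref{eq:AEH} comes from a comparison of adapted and ordinary total variation in \cite{EP}. Acciaio, Hou and Pammer \cite{AHP} reduced it to $2T-1$. Beiglb\"ock and Zona \cite{BZ} proved Pinsker inequalities with factor $\sqrt T$ for bicausal couplings and $2$ for causal ones. Theirs is the closest work to Section \ref{sec:causal}. We use their coupling, and the second estimate of Lemma \ref{lem:L2} strengthens a step in their proof. For unbounded paths, Park \cite{Park} bounded $\AW_1$ by a multiple of the square root of the entropy, under a Gaussian moment condition and with a constant of order $\sqrt T$. Diffusions are treated in \cite{BL}. Our computation of $\Phi$ rests on the maximal inequality of Blackwell and Dubins \cite{BD} and on the extremal filtration of Dubins and Gilat \cite{DG}.

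The closest result to Section \ref{sec:adapted} is due to Pammer \cite{Pam}, who showed by compactness that $\CW_1(\mu,\nu_n)\to0$ implies $\AW_1(\mu,\nu_n)\to0$. We quantify this implication and characterize when it is linear. Equality of the two distances for scalar processes when $\mu$ is a product measure goes back to \cite{BBLZ}. For $\mu$ with Lipschitz kernels, \cite[Lemma 3.1]{BBBW} bounds $\AW_1(\mu,\nu)$ by the discrepancies between the kernels of $\mu$ and $\nu$, through a backward induction related to ours. In \cite{BLPW}, $\AW_1$ is bounded by a multiple of $\W_1^{1/2}$ when both laws have bounded support and Lipschitz kernels. We use the nested distributions of \cite{PP,BBP} and a version of Eder's modulus of continuity \cite{Eder}. The device of storing information in a small perturbation of a path is also standard; see \cite{BBP}.

\paragraph{Notation.}
For $x=(x_1,\dots,x_T)\in\R^{dT}$ put $x_{s:t}=(x_s,\dots,x_t)$ and $\|x\|=\sum_t|x_t|$, where $|\cdot|$ is Euclidean. The closed unit ball of $\|\cdot\|$ is $B_1$. The laws with finite first moment form $\calP_1$, and $\W_1$ is the Wasserstein distance over any Polish metric space. If $X\sim\mu$, then $\mu_{1:t}$ is the law of $X_{1:t}$ and $\mu_{x_{1:t}}$ is the conditional law of the whole future $X_{t+1:T}$. For an arbitrary fixed path $o$ we set $\mom_p(\mu)=(\int\|x-o\|^p\mu(dx))^{1/p}$. Finally, $\DKL$ is the relative entropy, $\mathrm{Hel}^2(\rho,\eta)=\int(\sqrt{d\rho}-\sqrt{d\eta})^2$, $\mathrm{TV}(\rho,\eta)=\sup_A|\rho(A)-\eta(A)|$, and $0/0=0$.

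\section{Causal generator}\label{sec:causal}

Our plan is to couple the latent path causally with a sample from the prior, so that the two agree as often as possible, and then to decode. We start with the probability that this coupling fails.

\subsection{Causal distances}

\begin{definition}
A pair of processes $(X,Y)$, or its law, is \emph{causal} if $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$ for every $t$. It is \emph{bicausal} if $(Y,X)$ is causal too. For $\mu,\nu\in\calP_1(\R^{dT})$, the distances $\CW_1(\mu,\nu)$ and $\AW_1(\mu,\nu)$ are the infima of $\E\|X-Y\|$ over causal and bicausal pairs, respectively, with $X\sim\mu$ and $Y\sim\nu$.
\end{definition}

Equivalently, causality says that $\Law(Y_{1:t}|X)$ is a function of $X_{1:t}$. Two consequences will be used. Mixtures of causal couplings with a common first marginal are causal. Also, if $(X,Z)$ and $(Z,Z')$ are causal and $Z'$ is conditionally independent of $X$ given $Z$, then $(X,Z')$ is causal.

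Let $\rho,\eta$ be laws on the same path space. Let $L_t$ be the density with respect to $\rho_{1:t}$ of the absolutely continuous part of $\eta_{1:t}$, with $L_0=1$. Under $\rho$ this is a nonnegative supermartingale. Put
\[
M_t=\min_{0\le s\le t}L_s,\qquad \alpha_t=M_t\,\rho_{1:t},\qquad R=\frac{d\alpha_T}{d\eta}.
\]
Since $\alpha_t\le\eta_{1:t}$, the density $R$ exists and takes values in $[0,1]$. The next lemma is contained in \cite[Proposition 3.1]{BZ}, whose construction we recall.

\begin{lemma}[Beiglb\"ock--Zona]\label{lem:coupling}
There is a causal pair $(Z,Z')$ with $Z\sim\rho$, $Z'\sim\eta$ and
\[
\sP(Z\ne Z'\,|\,Z)\le 1-M_T(Z),\qquad \sP(Z\ne Z'\,|\,Z')\le 1-R(Z').
\]
\end{lemma}

\begin{proof}
It suffices to place at least $\alpha_T$ on the diagonal. Suppose that the paths are built up to time $t-1$, with at least $\alpha_{t-1}$ on the diagonal. Draw $Z_t$ from its conditional law under $\rho$ given $Z_{1:t-1}$. On $\{Z_{1:t-1}=Z'_{1:t-1}\}$, the distribution of $Z_{1:t}$ dominates $M_{t-1}\rho_{1:t}\ge\alpha_t$. Using fresh randomness, select a sub-event on which this distribution equals $\alpha_t$, and there set $Z'_t=Z_t$. Off that sub-event, $Z'_{1:t-1}$ is distributed according to the corresponding marginal of $\eta_{1:t}-\alpha_t$. There, draw $Z_t'$ from the kernel of $\eta_{1:t}-\alpha_t$ given $Z'_{1:t-1}$. Then $Z'_{1:t}\sim\eta_{1:t}$. The pair is causal because each $Z_t$ is drawn without reference to $Z'$.
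\end{proof}

\begin{definition}
Let $f(\ell)=2(\ell\log\ell-\ell+1)$ for $0\le\ell\le1$ and $f(\ell)=(\ell-1)^2/\ell$ for $\ell\ge1$. The associated $f$-divergence is
\[
\Ds(\rho|\eta)=\E_\rho[f(L_T)]+1-\E_\rho[L_T].
\]
\end{definition}

\begin{lemma}\label{lem:compare}
$\Ds(\rho|\eta)\le\min\{2\DKL(\rho|\eta),\,2\DKL(\eta|\rho),\,4\mathrm{Hel}^2(\rho,\eta),\,3\mathrm{TV}(\rho,\eta)\}$.
\end{lemma}

\begin{proof}
We have $f(1)=f'(1)=0$ and $f''(\ell)=2\min\{\ell^{-1},\ell^{-3}\}$. Comparing second derivatives shows that $f(\ell)$ is at most each of
\[
2(\ell-1-\log\ell),\qquad 2(\ell\log\ell-\ell+1),\qquad 4(1-\sqrt\ell)^2.
\]
Also $f(\ell)\le2(1-\ell)_++(\ell-1)_+$. Let $s=1-\E_\rho L_T\geq0$ be the singular mass of $\eta$. The four quantities in the minimum equal the expectations of these four majorants at $L_T$, plus $2s$, $\infty\cdot\one_{s>0}$, $4s$ and $s$, respectively.
\end{proof}

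\begin{lemma}\label{lem:L2}
$\E_\rho[(1-M_T)^2]\le4\Ds(\rho|\eta)$ and $\E_\eta[(1-R)^2]\le\Ds(\rho|\eta)$.
\end{lemma}

\begin{proof}
The submartingale $(1-L_t)_+$ has maximum $1-M_T$, and $(1-\ell)_+^2\le f(\ell)$. Doob's $L^2$ inequality gives the first estimate.

For the second, define for $m\in[0,1]$ the continuous, uniformly bounded functions
\[
U_m(\ell)=f(\ell)-\frac{(\ell-m)_+^2}{\ell},\qquad \ell\ge0.
\]
Since $\E_\eta R=\E_\rho M_T$ and $\E_\eta R^2=\E_\rho[M_T^2/L_T]$, we have
\begin{equation}\label{eq:U}
\Ds(\rho|\eta)-\E_\eta[(1-R)^2]=\E_\rho[U_{M_T}(L_T)].
\end{equation}
The derivative
\[
U_m'(\ell)=\begin{cases}
2\log\ell,&0<\ell\le m,\\
2\log\ell-1+m^2/\ell^2,&m<\ell\le1,\\
-(1-m^2)/\ell^2,&\ell>1,
\end{cases}
\]
is continuous, nondecreasing and nonpositive. So $U_m$ is convex and nonincreasing. Moreover $U_{m\wedge\ell}(\ell)=U_m(\ell)$. Conditional Jensen and the supermartingale property yield
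\[
\E_\rho[U_{M_t}(L_t)]=\E_\rho[U_{M_{t-1}}(L_t)]\ge\E_\rho[U_{M_{t-1}}(L_{t-1})].
\]
Hence \eqref{eq:U} is at least $U_1(1)=0$.
\end{proof}

For the unconditional failure probability we use the nondecreasing function
\begin{equation}\label{eq:Phi}
\Phi(h)=\inf_{a>0}\big\{1+a-e^{-h}G(a)\big\},\qquad
G(a)=\exp\int_0^1\log\Big(a+\log\frac1u\Big)du.
\end{equation}

\begin{lemma}\label{lem:Phi}
$1-\E_\rho M_T\le\Phi(\DKL(\rho|\eta))$.
\end{lemma}

\begin{proof}
As $\Phi(\infty)=1$, we may assume that $h=\DKL(\rho|\eta)$ is finite. Let $q$ be the nondecreasing quantile function of $L_T$ under $\rho$, and let $\bar q(u)=u^{-1}\int_0^uq$. Then $\int_0^1q\le1$ and $\int_0^1\log q=-h$.

We follow \cite{BD}. Let $m\ge0$ and suppose that $u=\rho(M_T\le m)$ is positive. Stopping $L$ when it first enters $[0,m]$ gives
\[
u\,\bar q(u)\le\E_\rho[L_T\one_{M_T\le m}]\le mu.
\]
Thus $\bar q\le m$ on $(0,u]$, and $\rho(M_T\le m)\le\mathrm{Leb}(\bar q\le m)$. Consequently, for every $a>0$,
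\[
\E_\rho M_T\ge\int_0^1\bar q=\int_0^1q(u)\log\frac1u\,du
\ge\int_0^1q(u)\Big(a+\log\frac1u\Big)du-a\ge e^{-h}G(a)-a.
\]
The last step is Jensen's inequality.
\end{proof}

\subsection{TC-VAE: the causal bound}

A Borel map between path spaces is \emph{causal} if its $t$-th output depends only on the first $t$ inputs. As in \cite{AEH}, a TC-VAE consists of causal maps $\mu_\phi,\sigma_\phi\colon\R^{dT}\to\R^{d_ZT}$ and $\De\colon\R^{d_ZT}\to\R^{dT}$, together with a law $\muprior$ on $\R^{d_ZT}$. For $X\sim\mudata$ and an independent standard Gaussian vector $\xi$, set
\[
Z=\mu_\phi(X)+\sigma_\phi(X)\xi,\qquad Y=\De(Z),\qquad \Lrec=\E\|X-Y\|,
\]
where the product is coordinatewise. The pair $(X,Z)$ is causal. We write $\mulat=\Law(Z)$, $\murec=\Law(Y)$ and $\mugen=\De_\#\muprior$, and assume that $\mudata,\mugen\in\calP_1(\R^{dT})$.

Our optimality statements refer to this whole class, in which $\sigma_\phi$ may vanish and the prior is arbitrary. They do not refer to a particular family of neural networks.

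\begin{theorem}\label{thm:causal}
For a TC-VAE, let $h=\DKL(\mulat|\muprior)$ and $D=\Ds(\mulat|\muprior)\le2h$.
\begin{enumerate}[(i)]
\item If $p\in(1,2]$ and $\mudata,\mugen$ have finite $p$-th moments, then
\begin{equation}\label{eq:moment}
\CW_1(\mudata,\mugen)\le\Lrec+\big(4^{1-1/p}\,\mom_p(\mudata)+\mom_p(\mugen)\big)D^{1-1/p}.
\end{equation}
\item If $\murec$ and $\mugen$ are concentrated on $B_1$, then
\begin{equation}\label{eq:ball}
\CW_1(\mudata,\mugen)\le\Lrec+2\min\big\{\Phi(h),\sqrt D\big\}.
\end{equation}
\end{enumerate}
In each case some causal coupling has cost at most the right-hand side.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:coupling} with $\rho=\mulat$ and $\eta=\muprior$, taking $Z'$ conditionally independent of $X$ given $Z$. Put $Y'=\De(Z')$. Then $(X,Y')$ is a causal coupling of $\mudata$ and $\mugen$, and $Y'=Y$ on $\{Z=Z'\}$. Therefore
\[
\|X-Y'\|\le\|X-Y\|+\big(\|X-o\|+\|Y'-o\|\big)\one_{Z\ne Z'}.
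\]
Condition the term containing $\|X-o\|$ on $(X,Z)$, and the one containing $\|Y'-o\|$ on $Z'$. With $p'=p/(p-1)\ge2$, H\"older's inequality gives
\[
\E\|X-Y'\|\le\Lrec+\mom_p(\mudata)\|1-M_T\|_{L^{p'}(\rho)}+\mom_p(\mugen)\|1-R\|_{L^{p'}(\eta)}.
\]
Both $1-M_T$ and $1-R$ lie in $[0,1]$, so their $p'$-th powers are at most their squares. Lemma \ref{lem:L2} now proves (i).

In case (ii) we have $\|X-Y'\|\le\|X-Y\|+2\cdot\one_{Z\ne Z'}$ and
\[
\sP(Z\ne Z')\le1-\E_\rho M_T=\E_\eta[1-R].
\]
This is at most $\Phi(h)$ by Lemma \ref{lem:Phi}, and at most $\sqrt D$ by Lemma \ref{lem:L2}.
\end{proof}

\begin{remark}
The latent training loss $\mathcal L_{\mathrm{latent}}$ of \cite[Section 2.3]{AEH} is at least $h$. Hence all our upper bounds remain true with $\mathcal L_{\mathrm{latent}}$ in place of $h$ and $2\mathcal L_{\mathrm{latent}}$ in place of $D$. As for \eqref{eq:AEH}, this substitution can be wasteful, since $\mathcal L_{\mathrm{latent}}$ exceeds $h$ by the mutual information of $X$ and $Z$.
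\end{remark}

\subsection{Optimality}

Every pair $\mu,\nu$ is realized by the TC-VAE with $Z=X\sim\mu$, $\De=\mathrm{id}$ and $\muprior=\nu$. This model has $\Lrec=0$, $\mugen=\nu$ and $h=\DKL(\mu|\nu)$. Our extremal pairs consist of paths with a single spike. These paths generate a finite version of the filtration in \cite{DG}.

\begin{lemma}\label{lem:spike}
Let $d=1$, and let $w_k,q_k>0$ for $1\le k\le T$, with $\sum_kq_k=T$. Let $x^k$ be the path that equals $w_k$ at time $T+1-k$ and $0$ at all other times. Put $\mu=\frac1T\sum_k\delta_{x^k}$ and $\nu=\frac1T\sum_kq_k\delta_{x^k}$. Then
\[
\CW_1(\mu,\nu)\ge\frac1T\sum_{k=1}^Tw_k(1+q_k-2\bar q_k),\qquad\text{where }\bar q_k=\frac1k\sum_{j\le k}q_j.
\]
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a causal coupling. Among our paths, $A_k=\{x^1,\dots,x^k\}$ consists of those that vanish up to time $T-k$. By causality, $\sP(Y\in A_k|X=x^j)$ is the same for all $j\le k$. It is therefore at most $\nu(A_k)/\mu(A_k)=\bar q_k$, so that $\sP(X=Y=x^k)\le\bar q_k/T$. Since $\|x^j-x^k\|=w_j+w_k$ for $j\ne k$,
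\[
\E\|X-Y\|=\sum_kw_k\Big(\frac{1+q_k}{T}-2\,\sP(X=Y=x^k)\Big),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item Fix $r\ge0$ and $0<h<\infty$. Consider all TC-VAEs, of any horizon, with $\murec,\mugen$ concentrated on $B_1$, $\Lrec\le r$ and $\DKL(\mulat|\muprior)\le h$. Over this class,
\[
\sup\CW_1(\mudata,\mugen)=r+2\Phi(h).
\]
Moreover $\Phi(h)<\sqrt{2h}$ and $\Phi(h)\le1-e^{-\gamma-h}$, where $\gamma$ is Euler's constant.
\item Let $o=0$. If
\[
\CW_1(\mudata,\mugen)\le\Lrec+C\max\{\mom_2(\mudata),\mom_2(\mugen)\}\sqrt{2\DKL(\mulat|\muprior)}
\]
holds for all TC-VAEs, then $C\ge3$.
\item The exponent $1-1/p$ of $D$ in \eqref{eq:moment} cannot be increased, whatever the constants.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $J_k=((k-1)/T,k/T]$.

(i) The upper bound is \eqref{eq:ball}. For $a>0$ let $q(u)=c_a/(a+\log\frac1u)$, with $c_a$ chosen so that $\int_0^1q=1$. The quantity $-\int_0^1\log q=\log(G(a)/c_a)$ is continuous in $a$. It tends to $\infty$ as $a\downarrow0$, because $G(a)\to e^{-\gamma}$ and $c_a\to0$. It tends to $0$ as $a\to\infty$, because $G(a)/a\to1$ and $c_a/a\to1$. Choose $a$ so that it equals $h$.

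In Lemma \ref{lem:spike} take $w_k=1$, and let $q_k$ be the average of $q$ over $J_k$. Jensen's inequality gives $\DKL(\mu|\nu)\le h$ and $\Ds(\mu|\nu)\le\int_0^1f(q)$. With $\bar q(u)=u^{-1}\int_0^uq$ we have $\bar q_k=\bar q(k/T)$ and $\int_0^1\bar q=c_a-a=e^{-h}G(a)-a$. Hence
\[
\liminf_{T\to\infty}\CW_1(\mu,\nu)\ge2\big(1+a-e^{-h}G(a)\big)\ge2\Phi(h).
\]
Now append one time step, at which the data equal $r$ while the latent, prior and decoded paths equal $0$. This adds $r$ to both $\Lrec$ and $\CW_1$, which proves the formula for the supremum.

Applying \eqref{eq:ball} to the pairs $\mu,\nu$ also shows that $\Phi(h)^2\le\int_0^1f(q)$. This integral is strictly less than $2h$, since $f(\ell)<2(\ell-1-\log\ell)$ for $\ell\ne1$. The last claim follows by letting $a\downarrow0$ in \eqref{eq:Phi}.

(ii) For $0<s<1/2$ put $\psi(u)=(1-s)^{-1}-u^{-s}$. This function is increasing and has mean zero on $(0,1)$. Its running average $\bar\psi$ satisfies
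\[
\bar\psi(u)=\frac{1-u^{-s}}{1-s},\qquad \psi(u)-2\bar\psi(u)=\frac{(1+s)u^{-s}-1}{1-s}.
\]
For $T\ge2$, let $\psi_k$ be the average of $\psi$ over $J_k$, and put $w_k=\psi_k-2\bar\psi(k/T)$. Then $w_k>0$, because $\psi_k\ge\bar\psi(k/T)$ and $\bar\psi(k/T)\le0$, with at least one inequality strict. Take $q_k=1+\varepsilon\psi_k$ for small $\varepsilon>0$.

Lemma \ref{lem:spike} gives $\CW_1(\mu,\nu)\ge\frac\varepsilon T\sum_kw_k^2$. As $\varepsilon\downarrow0$, both second moments tend to $\frac1T\sum_kw_k^2$, and $2\DKL(\mu|\nu)\sim\frac{\varepsilon^2}T\sum_k\psi_k^2$. Thus $C^2\ge\sum_kw_k^2/\sum_k\psi_k^2$. Let $T\to\infty$, using Fatou's lemma in the numerator and Jensen's inequality in the denominator. We obtain
\[
C\ge\frac{\|\psi-2\bar\psi\|_{L^2(0,1)}}{\|\psi\|_{L^2(0,1)}}.
\]
As $s\uparrow1/2$ the norm of $u^{-s}$ diverges, so this ratio tends to $3$.

(iii) Take $T=1$, $o=0$, $\mu=\delta_0$ and $\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_{\varepsilon^{-1/p}}$. Then $\mom_p(\nu)=1$, $\CW_1(\mu,\nu)=\varepsilon^{1-1/p}$ and $D\le-2\log(1-\varepsilon)$.
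\end{proof}

\begin{remark}
The optimality in (i) and (ii) is uniform in the horizon. On the ball, \cite[Theorem 1.2]{BZ} also gives the bound $\Lrec+\sqrt{2Th}$, which can be smaller than \eqref{eq:ball} only if $T\le3$.
\end{remark}

\section{Adapted Robustness}\label{sec:adapted}

In a causal coupling, the generated path never knows more about the future of the data than the data themselves do. It may know less, and this is why $\AW_1$ can exceed $\CW_1$. In this section we measure the cost of the lost information.

\subsection{From causal to adapted distances}

Let $S_T=\R^d$, and let $S_t=\R^d\times\calP_1(S_{t+1})$ for $1\le t<T$. These are Polish spaces under the metrics $\dist((u,P),(u',P'))=|u-u'|+\W_1(P,P')$, with $\dist$ Euclidean on $S_T$. For an integrable process $X$ define, backwards in time,
\[
I^X_T=X_T,\qquad P^X_t=\Law(I^X_{t+1}\,|\,X_{1:t}),\qquad I^X_t=(X_t,P^X_t),
\]
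and put $P_0^X=\Law(I_1^X)$. The nested representation of the adapted distance (\cite{PP}, \cite[Section 3]{BBP}) states that, for $X\sim\mu$ and $Y\sim\nu$,
\begin{equation}\label{eq:nested}
\AW_1(\mu,\nu)=\W_1(P_0^X,P_0^Y).
\end{equation}
Applied to conditional laws, it gives $\AW_1(\mu_{X_{1:t}},\nu_{Y_{1:t}})=\W_1(P^X_t,P^Y_t)$ almost surely under any coupling. Since $\Law(I^X_{t+1})=\E[P^X_t]$ and $\W_1$ is jointly convex, $\W_1(\Law(I_t^X),\Law(I_t^Y))$ is nonincreasing in $t$. Therefore
\begin{equation}\label{eq:test}
\AW_1(\mu,\nu)\ge\big|\E\varphi(I^X_t)-\E\varphi(I^Y_t)\big|\qquad\text{for every $1$-Lipschitz }\varphi\colon S_t\to\R.
\end{equation}

The next lemma involves the conditional laws of $\mu$ only.

\begin{lemma}[Resampling]\label{lem:resample}
Let $(X,Y)$ be a causal coupling of $\mu,\nu\in\calP_1(\R^{dT})$. For $1\le t<T$ let $\tilde X^t$ be a conditionally independent copy of $X_{1:t}$ given $Y_{1:t}$. Then $\E|X_s-\tilde X^t_s|\le2\E|X_s-Y_s|$ for $s\le t$, and
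\[
\AW_1(\mu,\nu)\le\E\|X-Y\|+\sum_{t=1}^{T-1}\E\big[\AW_1(\mu_{X_{1:t}},\mu_{\tilde X^t})\big].
\]
\end{lemma}

\begin{proof}
The first claim holds because $(\tilde X^t,Y_{1:t})$ and $(X_{1:t},Y_{1:t})$ have the same law.

For $0\le t<T$ put $F_t=\E\,\W_1(P^X_t,P^Y_t)$ and $Q_t=\Law(I^X_{t+1}|Y_{1:t})$, and let $F_T=0$. Given $Y_{1:t}$, the pair $(I^X_{t+1},I^Y_{t+1})$ couples $Q_t$ and $P^Y_t$. Hence
\begin{equation}\label{eq:step1}
\E\,\W_1(Q_t,P^Y_t)\le\E|X_{t+1}-Y_{t+1}|+F_{t+1}.
\end{equation}
By causality $\Law(I^X_{t+1}|X_{1:t},Y_{1:t})=P^X_t$, so that $Q_t=\E[P^X_t|Y_{1:t}]$. For $t\ge1$, convexity of $\W_1$ gives
\begin{equation}\label{eq:step2}
\E\,\W_1(P^X_t,Q_t)\le\E\big[\AW_1(\mu_{X_{1:t}},\mu_{\tilde X^t})\big],
\end{equation}
while $Q_0=P^X_0$. Bound $F_t$ by the sum of the left-hand sides of \eqref{eq:step1} and \eqref{eq:step2}, and add over $t$. Since $F_0=\AW_1(\mu,\nu)$, this proves the lemma.
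\end{proof}

In the spirit of \cite{Eder}, define
\[
\omega_\mu(\delta)=\sum_{t=1}^{T-1}\sup\Big\{\E\big[\AW_1(\mu_V,\mu_{V'})\big]\colon V,V'\sim\mu_{1:t},\ \E\|V-V'\|\le\delta\Big\}.
\]

\begin{corollary}\label{cor:modulus}
If $\mu,\nu\in\calP_1(\R^{dT})$ have a causal coupling of cost at most $\delta$, then $\AW_1(\mu,\nu)\le\delta+\omega_\mu(2\delta)$. Moreover $\omega_\mu(\delta)\to0$ as $\delta\downarrow0$.
\end{corollary}

\begin{proof}
The inequality is immediate from Lemma \ref{lem:resample}. Write $P^X_t=g(X_{1:t})$ with $g$ Borel, and let $V_n,V_n'\sim\mu_{1:t}$ satisfy $\E\|V_n-V_n'\|\to0$. By Lusin's theorem, $g$ is uniformly continuous on compact sets of measure arbitrarily close to one. So $\W_1(g(V_n),g(V'_n))\to0$ in probability. This sequence is uniformly integrable, being bounded by $\W_1(g(V_n),P)+\W_1(g(V_n'),P)$ for any fixed $P$, where each summand has a fixed integrable law. Its mean therefore tends to zero.
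\end{proof}

\subsection{The best linear factor}

\begin{definition}
Let $X\sim\mu\in\calP_1(\R^{dT})$. We denote by $K(\mu)\in[1,\infty]$ the smallest constant such that
\[
\AW_1(\mu,\nu)\le K(\mu)\,\CW_1(\mu,\nu)\qquad\text{for all }\nu\in\calP_1(\R^{dT}).
\]
Write $\kappa_x=\Law(X_t|X_{1:t-1}=x)$. We denote by $\Lambda(\mu)\in[0,\infty]$ the smallest constant such that, for all $1\le t<T$,
\begin{equation}\label{eq:Lambda}
\AW_1(\mu_{(x,u)},\mu_{(x,u')})\le\Lambda(\mu)|u-u'|\qquad\text{for $\mu_{1:t-1}(dx)\kappa_x(du)\kappa_x(du')$-a.e. }(x,u,u').
\end{equation}
Each constant is $\infty$ if no finite value works. A Markov law is \emph{nondegenerate} if $\Law(X_t)\ll\kappa_x$ for all $t<T$ and $\mu_{1:t-1}$-a.e.\ $x$.
\end{definition}

Note that \eqref{eq:Lambda} compares only histories that differ in their last entry. Nondegeneracy holds whenever the transition laws at each time are mutually equivalent.

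\begin{theorem}\label{thm:K}
Let $\mu\in\calP_1(\R^{dT})$ and $\Lambda=\Lambda(\mu)$.
\begin{enumerate}[(i)]
\item We have $1+2\Lambda\le K(\mu)\le\sum_{k=0}^{T-1}(2\Lambda)^k$. In particular, $K(\mu)$ is finite if and only if $\Lambda$ is finite.
\item Suppose that $\AW_1(\mu_x,\mu_{x'})\le\sum_{s\le t}\lambda_{t,s}|x_s-x_s'|$ for all $t<T$ and all $x,x'$ in a set of full $\mu_{1:t}$-measure, where $\lambda_{t,s}\geq0$. Then $K(\mu)\le1+2\max_s\sum_{t=s}^{T-1}\lambda_{t,s}$.
\item If $\mu$ is Markov and nondegenerate, then $K(\mu)=1+2\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows by inserting the hypothesis into Lemma \ref{lem:resample}.

\medskip
\emph{Step 1: the upper bound in (i).} Assume $\Lambda<\infty$ and put $K_T=\sum_{k<T}(2\Lambda)^k$, so that $K_T=1+2\Lambda K_{T-1}\ge K_{T-1}$. We use induction on $T$. For $T=1$ the two distances coincide.

Let $T\ge2$. The closed set $\{\W_1(P,P')\le\Lambda|u-u'|\}\subset S_1\times S_1$ has full measure under $\Law(I_1^X)^{\otimes2}$. It therefore contains the square of the support of $\Law(I_1^X)$. Thus
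\begin{equation}\label{eq:allpairs}
\AW_1(\mu_u,\mu_{u'})\le\Lambda|u-u'|\quad\text{for all $u,u'$ in a set of full $\Law(X_1)$-measure.}
\end{equation}
Let $(X,Y)$ be a causal coupling of $\mu$ and $\nu$. By Fubini's theorem, $\Lambda(\mu_{X_1})\le\Lambda$ almost surely. So \eqref{eq:nested} and the induction hypothesis give
\begin{equation}\label{eq:induct}
\AW_1(\mu,\nu)\le\E|X_1-Y_1|+K_{T-1}\,\E\big[\CW_1(\mu_{X_1},\nu_{Y_1})\big].
\end{equation}
Let $\pi_{u,y}$ be the law of $(X_{2:T},Y_{2:T})$ given $(X_1,Y_1)=(u,y)$, and let $c(u,y)$ be its cost. It is causal with first marginal $\mu_u$. Compose an optimal bicausal coupling of $\mu_x$ and $\mu_u$ with $\pi_{u,y}$, and mix over $u\sim\Law(X_1|Y_1=y)$. The bicausal couplings can be chosen measurably in $u$, by selecting optimal plans at each level of \eqref{eq:nested}; see \cite[Corollary 5.22]{Vil}. The result is a causal coupling of $\mu_x$ and $\nu_y$. By \eqref{eq:allpairs},
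\[
\CW_1(\mu_x,\nu_y)\le\int\big(\Lambda|x-u|+c(u,y)\big)\,\sP(X_1\in du\,|\,Y_1=y).
\]
Using $|x-u|\le|x-y|+|y-u|$ and integrating, we get
\[
\E\big[\CW_1(\mu_{X_1},\nu_{Y_1})\big]\le2\Lambda\,\E|X_1-Y_1|+\sum_{t\ge2}\E|X_t-Y_t|.
\]
Together with \eqref{eq:induct}, this yields $\AW_1(\mu,\nu)\le K_T\,\E\|X-Y\|$.

\medskip
\emph{Step 2: a coupling that forgets for one period.} For the lower bound we may assume $\Lambda>0$. Fix $0\le\lambda<\Lambda$. There is $t<T$ with the following property: if $I'$ is a conditionally independent copy of $I^X_t$ given $X_{1:t-1}$, then $(I^X_t,I')$ lies with positive probability in the open set
\[
\big\{((u,P),(u',P'))\colon u\ne u',\ \W_1(P,P')>\lambda|u-u'|\big\}.
\]
Pick a point $(z,z')=((u,P),(u',P'))$ of this set in the support of $\Law(I^X_t,I')$. Put $a=|u-u'|$ and $w=\W_1(P,P')>\lambda a$. Let $0<\varepsilon<1$ and $0<\delta<a/2$, and let $O,O'$ be the disjoint open $\delta$-balls around $z,z'$. Set
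\[
b=\sP(I^X_t\in O\,|\,X_{1:t-1}),\qquad b'=\sP(I^X_t\in O'\,|\,X_{1:t-1}),\qquad m=\E[bb']>0.
\]
With $V$ uniform on $[0,1]$ and independent of $X$, define
\[
A_0=\{I^X_t\in O,\ V\le(1-\varepsilon)b'\},\qquad A_1=\{I^X_t\in O',\ V\le\varepsilon b\},\qquad A=A_0\cup A_1.
\]
Given $X_{1:t-1}$, the events $A_0$ and $A_1$ have probabilities $(1-\varepsilon)bb'$ and $\varepsilon bb'$.

Choose $u^*$ with $|u^*-u|\le\delta$ and $\sP(X_t=u^*)=0$. Choose also a Borel injection $\iota\colon\R^d\times\R^d\to\R^d$ with $|\iota(v,v')-v'|\le\delta$. To obtain one, partition $\R^d$ into cubes $C$ of diameter $\delta$ and use a Borel isomorphism $\R^d\times C\to C$ for each cube. On $A$ set
\[
Y_t=u^*,\qquad Y_{t+1}=\iota(X_t,X_{t+1}),
\]
and in all other cases set $Y_s=X_s$. The pair $(X,Y)$ is causal, so $\nu=\Law(Y)$ satisfies
\begin{equation}\label{eq:cwup}
\CW_1(\mu,\nu)\le m(\varepsilon a+3\delta).
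\end{equation}

\medskip
\emph{Step 3: the lower bound in (i).} Up to null sets, $A=\{Y_t=u^*\}$ and $\sigma(Y_{1:s})=\sigma(X_{1:s},\one_A)$ for $s\ge t+1$. For $s\ge t$, the event $A$ is conditionally independent of $X$ given $X_{1:s}$. Backward induction therefore gives $P^Y_s=P^X_s$ for $t+1\le s<T$, whence
\begin{equation}\label{eq:next}
\dist(I^X_{t+1},I^Y_{t+1})\le\delta\one_A.
\end{equation}
On $A^c$ the $\sigma$-fields $\sigma(Y_{1:t})$ and $\sigma(X_{1:t},\one_A)$ have the same trace. Hence $I^Y_t=I^X_t$ on $A^c$.

On $A$, the history $Y_{1:t}$ reveals only $X_{1:t-1}$ and that $A$ occurred. Given this information, $A_0$ and $A_1$ have probabilities $1-\varepsilon$ and $\varepsilon$. So on $A$ the measure $\Law(I^X_{t+1}|Y_{1:t})=\E[P^X_t|Y_{1:t}]$ is within $\delta$ of $P^*=(1-\varepsilon)P+\varepsilon P'$. By \eqref{eq:next}, $\W_1(P^Y_t,P^*)\le2\delta$ there.

Let $\varphi=\dist(\,\cdot\,,(u,P^*))$. We have just shown that $\varphi(I^Y_t)\le3\delta$ on $A$. Kantorovich--Rubinstein duality gives $\W_1(P,P^*)=\varepsilon w$ and $\W_1(P',P^*)=(1-\varepsilon)w$. Thus
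\[
\varphi(I^X_t)\ge\varepsilon w-\delta\ \text{ on }A_0,\qquad \varphi(I^X_t)\ge a+(1-\varepsilon)w-\delta\ \text{ on }A_1.
\]
Now \eqref{eq:test} yields
\[
\AW_1(\mu,\nu)\ge m\big(\varepsilon a+2\varepsilon(1-\varepsilon)w-4\delta\big).
\]
Divide by \eqref{eq:cwup}, so that $m$ cancels. Letting first $\delta\downarrow0$ and then $\varepsilon\downarrow0$ gives $K(\mu)\ge1+2w/a>1+2\lambda$. As $\lambda<\Lambda$ was arbitrary, (i) is proved.

\medskip
\emph{Step 4: proof of (iii).} By (i) we may assume $\Lambda<\infty$. By the Markov property we can take $\mu_{(x,u)}$ to depend on $u$ alone. By nondegeneracy, the inequality in \eqref{eq:Lambda} then holds for $\Law(X_t)^{\otimes2}$-almost all $(u,u')$. The support argument for \eqref{eq:allpairs} extends it to all pairs from a set of full measure. So (ii) applies with $\lambda_{t,t}=\Lambda$ and $\lambda_{t,s}=0$ for $s<t$, and gives $K(\mu)\le1+2\Lambda$.
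\end{proof}

\subsection{TC-VAE: the adapted bound}

Combining the two sections gives the adapted form of \eqref{eq:AEH}.

\begin{corollary}\label{cor:main}
Under the hypotheses of either part of Theorem \ref{thm:causal}, let $\calE$ be the right-hand side of \eqref{eq:moment} or \eqref{eq:ball}, respectively. Then
\[
\AW_1(\mudata,\mugen)\le\calE+\omega_{\mudata}(2\calE).
\]
If $\Lambda(\mudata)<\infty$, then also
\begin{equation}\label{eq:main}
\AW_1(\mudata,\mugen)\le K(\mudata)\,\calE.
\end{equation}
Conversely, for every data law and every $C<K(\mudata)$ there is a TC-VAE with $\muprior=\mulat$ and $\AW_1(\mudata,\mugen)>C\Lrec$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:causal}, Corollary \ref{cor:modulus} and Theorem \ref{thm:K}. For the converse, pick a causal pair $(X,Y)$ with $X\sim\mudata$ and $\AW_1(\mudata,\Law(Y))>C\,\E\|X-Y\|$. Take $d_Z=d+1$, and let $Z_t$ consist of $X_t$ and one independent Gaussian coordinate. A causal decoder can use this coordinate to sample successively from the kernels $\Law(Y_t|X_{1:t},Y_{1:t-1})$. By causality, $(X,\De(Z))$ then has the law of $(X,Y)$. Set $\muprior=\mulat$.
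\end{proof}

For instance, nondegenerate Markov data with $\Lambda(\mudata)<\infty$ satisfy, whenever the second moments are finite,
\[
\AW_1(\mudata,\mugen)\le\big(1+2\Lambda(\mudata)\big)\Big(\Lrec+\big(2\mom_2(\mudata)+\mom_2(\mugen)\big)\sqrt{2\DKL(\mulat|\muprior)}\Big).
\]

We turn to optimal values. Let $\mathcal Q\colon\R^{dT}\times\R^{dT}\to\R$ be uniformly $C_{\mathcal Q}$-Lipschitz in its first argument and convex in its second. Put
\[
\calV(\mu)=\inf_H\int\mathcal Q(x,H(x))\,\mu(dx),
\]
where $H$ ranges over causal maps whose components take values in a fixed nonempty compact convex subset of $\R^d$.

\begin{corollary}
In the setting of \eqref{eq:main},
\[
-C_{\mathcal Q}\,K(\mudata)\,\calE\le\calV(\mudata)-\calV(\mugen)\le C_{\mathcal Q}\,\calE.
\]
Without the assumption $\Lambda(\mudata)<\infty$, the same holds with $\calE+\omega_{\mudata}(2\calE)$ in place of $K(\mudata)\calE$.
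\end{corollary}

\begin{proof}
By \cite[Theorem 3.1]{AEH}, $\calV(\mu)-\calV(\nu)\le C_{\mathcal Q}\,\CW_1(\mu,\nu)$ and $|\calV(\mu)-\calV(\nu)|\le C_{\mathcal Q}\,\AW_1(\mu,\nu)$. Apply Theorem \ref{thm:causal} and Corollary \ref{cor:main}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Lipschitz Markov chains]\label{ex:markov}
Let $\mu$ be Markov with transition kernels that are $\theta$-Lipschitz for $\W_1$. Then $P^X_t$ is a $\lambda_t$-Lipschitz function of $X_t$, where $\lambda_T=0$ and $\lambda_t=\theta(1+\lambda_{t+1})$. Indeed, $P_t^X$ is the image of the transition law under a $(1+\lambda_{t+1})$-Lipschitz map. Theorem \ref{thm:K}(ii) gives
\begin{equation}\label{eq:markov}
K(\mu)\le1+2\sum_{k=1}^{T-1}\theta^k.
\end{equation}
For $\theta<1$ this is at most $(1+\theta)/(1-\theta)$, whatever the horizon.
\end{example}

\begin{example}[Autoregression and Black--Scholes]
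Consider either $X_t=\theta X_{t-1}+\xi_t$ with $X_0=0$, $\theta\ge0$ and i.i.d.\ standard Gaussian $\xi_t$, or $X_t=X_{t-1}\zeta_t$ with $X_0=1$ and i.i.d.\ nonconstant lognormal $\zeta_t$ of mean $\theta$. Both have $\theta$-Lipschitz kernels, and $\E[X_{1+k}|X_1=u]=\theta^ku$. Comparing these means shows that $\Lambda(\mu)\ge\sum_{k=1}^{T-1}\theta^k$. By Theorem \ref{thm:K}(i), equality holds in \eqref{eq:markov}.

In particular, driftless Black--Scholes prices have $K(\mu)=2T-1$. The log-returns of the same model are independent, so their law has $\Lambda=0$ and $K=1$. If the TC-VAE is trained and assessed on log-returns, Theorem \ref{thm:causal} therefore holds for $\AW_1$ with no extra factor.
\end{example}

\begin{example}[Moving average]
Without the Markov property, $K(\mu)$ can grow exponentially in $T$ while $\Lambda(\mu)$ stays fixed. Let $T\ge2$, $\theta>1$ and $X_t=\xi_t+\theta\xi_{t-1}$, with $\xi_0=0$ and $\xi_1,\dots,\xi_T$ i.i.d.\ standard Gaussian. Changing $X_t$ by $v$ translates the conditional law of the future by $(\theta v,0,\dots,0)$. Hence $\Lambda(\mu)=\theta$.

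Obtain $Y$ from $X$ by adding $\theta^{1-T}N$ to the first coordinate, where $N$ is an independent standard Gaussian. Then $\nu=\Law(Y)$ satisfies $\CW_1(\mu,\nu)\le\sqrt{2/\pi}\,\theta^{1-T}$. The variables $\zeta_t=Y_t-\theta\zeta_{t-1}$, with $\zeta_0=0$, generate the filtration of $Y$, and $\zeta_t=\xi_t+(-1)^{t-1}\theta^{t-T}N$. Therefore
\[
\mathrm{Var}(Y_T|Y_{1:T-1})=1+\Big(1+\sum_{k=1}^{T-1}\theta^{-2k}\Big)^{-1}\ge2-\theta^{-2},
\qquad \mathrm{Var}(X_T|X_{1:T-1})=1.
\]
Apply \eqref{eq:test} at time $T-1$ with $\varphi(u,P)=\inf_c\int|v-c|\,P(dv)$. For a Gaussian $P$ this is $\sqrt{2/\pi}$ times the standard deviation. We conclude that
\[
K(\mu)\ge\big(\sqrt{2-\theta^{-2}}-1\big)\,\theta^{T-1}.
\]
\end{example}

\end{document}
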